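\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}

\newcommand{\A}{\mathscr{A}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ER}{\exists\mathbb{R}}

\title{On the Range of the Synchronization Rate for $\epsilon$-machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The synchronization rate constant of an exact $\epsilon$-machine can be
approximated in polynomial time once the transition probabilities are given.
We ask which values this constant takes when the underlying automaton
(strongly connected, possibly partial) is fixed and the probabilities vary.

For every $k\ge2$ we show that, for automata with $k$ letters, the closures of
these sets of values are exactly $\{0\}$, $[0,1]$, and the intervals
$[0,\theta]$ and $[\theta,1]$, where $\theta$ is any algebraic number with
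$1/k<\theta<1$. If the alphabet is part of the input, it is $\ER$-complete to
decide whether the lower end is at most, or the upper end at least, a given
rational. For binary $n$-state automata and any fixed $\eta>0$, it is NP-hard
to tell whether the lower end is $0$ or at least $1-2^{-n^{1-\eta}}$. In
contrast, on the automaton of any non-exact $\epsilon$-machine the prediction
rate constant takes every value in $(0,1)$.
\end{abstract}

\section{Preliminaries}

Throughout, an \emph{automaton} $\A=\langle Q,\Sigma,\delta\rangle$ is finite,
deterministic, possibly partial and strongly connected, and has at least one
transition. We put $n=|Q|$ and $k=|\Sigma|\ge2$, and write $p.w$ for
$\delta(p,w)$. An \emph{edge} is a pair $(p,x)\in Q\times\Sigma$ for which
$p.x$ is defined, and $\A$ is \emph{complete} if all such pairs are edges. A
state is \emph{branching} if at least two edges leave it. A \emph{simple
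cycle} is a closed walk that visits no state twice. A word $w$ is
\emph{reset} if the set $Q.w$ of all defined states $p.w$ is a singleton, and
$\A$ is \emph{synchronizing} if it has a reset word.

A \emph{weighting} $\Pb$ gives each state $p$ a probability distribution
$\Pb_p$ on the letters defined at $p$. It is \emph{positive} if no edge has
probability zero. Multiplying along a path, we get the probability $\Pb_p(w)$
of generating a word $w$ from $p$. An \emph{$\epsilon$-machine on $\A$} is a
positive weighting in which different states generate different distributions
on words. It is \emph{exact} if $\A$ is synchronizing.

Start an $\epsilon$-machine from its stationary distribution. In the exact
case, the \emph{synchronization rate constant} $src$ is the limit of the
$L$-th root of the probability that the first $L$ letters do not form a reset
word~\cite{Emach}. In the non-exact case, let $Q_L$ be the conditional
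probability, given these letters, that the machine is not in its most likely
state. The \emph{prediction rate constant} $prc$ is the infimum of those $a>0$
for which the probability of $Q_L>a^L$ tends to zero~\cite{Ber}. Travers and
Crutchfield proved that both constants are less than $1$~\cite{Emach,Amach},
and Berlinkov showed how to approximate them in polynomial time~\cite{Ber}.

Berlinkov's tool is the \emph{pair automaton} $\A_2$, which need not be
strongly connected. Its states are the ordered pairs $(p,q)$ with $p\ne q$. It
has an edge labeled $x$ from $(p,q)$ to $(p.x,q.x)$ whenever these two states
are defined and distinct. This edge gets the weight $\Pb_p(x)$, and the weight
of a walk is the product of the weights of its edges. Let $T(\Pb)$ be the
resulting substochastic matrix and $\rho(\Pb)$ its spectral radius (zero if
$n=1$). For an exact $\epsilon$-machine,
\begin{equation}\label{eq_src}
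src=\rho(\Pb)
\end{equation}
by~\cite[Section~2]{Ber}. The function $\rho$ is continuous on the compact
convex set of all weightings. Hence its values form an interval
$[\alpha(\A),\beta(\A)]$, which we call the \emph{range} of the synchronizing
automaton $\A$.

The rate depends both on the automaton and on the probabilities, and the range
tells how much of it is decided by the automaton alone. The lower end is the
best rate for a source that should reveal its state to the observer. The upper
end is the best rate for a source that should hide it. We determine which
intervals are ranges (Theorem~\ref{th_main}), show that the ends are hard to
find (Theorems~\ref{th_er} and~\ref{th_np}), and answer the same question for
the prediction rate (Theorem~\ref{th_prc}).

We have not found this question in the literature. The closest result is due
to James, Mahoney, Ellison and Crutchfield~\cite{JMEC}, who showed that the
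Markov order of an $\epsilon$-machine does not depend on its probabilities.
Finite Markov order is the case of the range $\{0\}$. Gusev~\cite{Gus} studied
expected synchronization times under Bernoulli input, where all states use the
same distribution. He gave automata that are exponentially slow for every such
input, and optimized the bias for the \v{C}ern\'y automata. The number
$-\ln src$ is an escape rate, and Bonanno, Cristadoro and Lenci~\cite{BCL}
optimize escape rates over holes with the measure fixed, whereas we fix the
hole. Later work on $\epsilon$-machines and deterministic hidden Markov models
computes exponents for given probabilities~\cite{DK}, or bounds the state
uncertainty uniformly over classes of well-separated machines~\cite{Wie}.
Finally, $\ER$-completeness is known for reachability in general parametric
Markov chains~\cite{JKPW}. There the dependence on the parameters can be
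prescribed freely, while here it is dictated by the pair automaton.

The following lemma allows us to work with arbitrary weightings. Together
with~(\ref{eq_src}), it shows that if a synchronizing automaton carries an
$\epsilon$-machine, then its range is the closure of the set of values of
$src$.

\begin{lemma}\label{lem_twins}
\begin{enumerate}
\item[(i)] If $\A$ carries an $\epsilon$-machine, then every positive
weighting with pairwise different distributions at the branching states is an
$\epsilon$-machine. In particular, $\epsilon$-machines are dense among the
weightings.
\item[(ii)] By identifying states, a synchronizing automaton with a branching
state can be turned in polynomial time into a synchronizing automaton that has
the same range and carries an $\epsilon$-machine.
\end{enumerate}
\end{lemma}
\begin{proof}
Without branching states there is only one weighting, so suppose there is a
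branching state. Call two distinct non-branching states \emph{twins} if their
edges have the same letter and the same target. An automaton with twins
carries no $\epsilon$-machine. Suppose there are no twins and take a weighting
as in~(i). If $p\ne q$ generate the same distribution on words, then both are
non-branching with the same letter $x$. The states $p.x$ and $q.x$ are again
distinct and generate the same distribution. Thus no branching state is
reachable from $p$, a contradiction. This proves~(i).

For~(ii), identify twins as long as there are any. Each identification keeps
the weightings, the branching states and the reset words. A pair of twins has
no outgoing edge in $\A_2$. Hence every walk of the old pair automaton, with
its last edge deleted, projects to a walk of the new one, and every walk of
the new one lifts uniquely from each lift of its first pair. Weights are
preserved, so $\rho$ does not change. \qed
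\end{proof}

\section{Bounding Synchronization Rate}

In this section $\A$ is synchronizing. Call a simple cycle \emph{resetting} if
some power of its label is a reset word. Say that a closed walk in $\A_2$
\emph{covers} the edges of $\A$ traversed by its first coordinate.

\begin{lemma}\label{lem_lift}
A simple cycle $C$ is not resetting if and only if some closed walk in $\A_2$
covers exactly the edges of $C$. In this case $\rho(\Pb)$ is at least the
geometric mean of the probabilities on $C$, for every weighting $\Pb$.
\end{lemma}
\begin{proof}
Let $C$ be read from $p$ with label $u$. If $u^n$ is not reset, then for some
$q$ the states $q,q.u,\dots,q.u^n$ are defined and different from $p$. Two of
them coincide, which gives the required walk. Conversely, given such a walk,
some power of $u$ fixes two states, so no power of $u$ is reset. Finally, a
closed walk of length $L$ has weight at most $\rho(\Pb)^L$. \qed
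\end{proof}

The next lemma is what excludes the value $1/k$ from the possible ends.

\begin{lemma}\label{lem_cover}
Let $\A$ be complete, and let the adjacency matrix of $\A_2$, which counts
parallel edges, have spectral radius at most $1$. Then some edge of $\A$ is
covered by no closed walk of $\A_2$.
\end{lemma}
\begin{proof}
By the Perron--Frobenius theorem, each strongly connected component of $\A_2$
that contains an edge is a single cycle. Let $\lambda(p,q)$ be the largest
number of these cycles met by a walk starting at $(p,q)$, and put
$\lambda(p,p)=0$. For $p\neq q$, the number of words of length at most $L$
that do not merge $p$ and $q$ is $\Theta(L^{\lambda(p,q)})$. Since $\A$ is
complete, a word that does not merge $p,r$ fails to merge $p,q$ or fails to
merge $q,r$. Therefore
\begin{equation}\label{eq_ultra}
\lambda(p,r)\le\max\{\lambda(p,q),\lambda(q,r)\}.
\end{equation}

Suppose that every edge is covered. Let $L$ be a common multiple of the
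lengths of the cycles of $\A_2$. Form a bipartite graph on $Q$ and the words
of length $L$ that fix at least two states, joining $p$ to $u$ when $p.u=p$.
Every state is joined to a word beginning with any prescribed letter. So all
degrees are at least $2$, and the graph has a cycle. That is, there are
distinct states $p_1,\dots,p_m$ and distinct words $u_1,\dots,u_m$, where
$m\ge2$, such that $u_i$ fixes $p_i$ and $p_{i+1}$ (indices modulo $m$).

Choose $i$ with the largest $\lambda(p_i,p_{i+1})$, and let $j\ne i$. The only
word of length $L$ that keeps $(p_j,p_{j+1})$ in its component is $u_j$. Hence
$u_i$ either merges this pair or takes it out of its component, and
\[
\lambda(p_j.u_i,\,p_{j+1}.u_i)<\lambda(p_j,p_{j+1})\le\lambda(p_i,p_{i+1}).
\]
The pairs on the left form a chain from $p_{i+1}.u_i=p_{i+1}$ to
$p_i.u_i=p_i$. This contradicts~(\ref{eq_ultra}). \qed
\end{proof}

\begin{theorem}\label{th_bounds}
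Let $[\alpha,\beta]$ be the range of a synchronizing automaton $\A$ with $k$
letters.
\begin{enumerate}
\item[(a)] If some simple cycle is resetting, then $\alpha=0$. Otherwise
$1/k<\alpha<1$.
\item[(b)] $\beta=1$ if and only if some simple cycle is not resetting.
\item[(c)] If $\A_2$ has no closed walk, then $\beta=0$. Otherwise
$\beta>1/k$.
\item[(d)] The numbers $\alpha$ and $\beta$ are algebraic.
\end{enumerate}
In particular, the range always contains $0$ or $1$.
\end{theorem}
\begin{proof}
Given a simple cycle $C$, put probability $1$ on its edges and, at every other
state, on the first edge of a shortest path to $C$. A closed walk of positive
weight in $\A_2$ must then cover exactly $C$. By Lemma~\ref{lem_lift}, this
weighting has $\rho=0$ if $C$ is resetting and $\rho=1$ otherwise.

Suppose $\rho(\Pb)=1$. As $T(\Pb)$ is substochastic, there is a nonempty set
of pairs that is never left under letters of positive probability. Then $\Pb$
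is not positive, because at each state some reset word is defined. Hence
$\alpha<1$. Moreover, choose one edge of positive probability at each state of
$\A$, and let the first coordinate follow these edges from a pair of the set.
We arrive at a closed walk covering exactly one simple cycle. This proves~(b).

To finish~(a), suppose that no simple cycle is resetting and
$\rho(\Pb)\le1/k$. Call an edge \emph{heavy} if it has the largest probability
at its state. Let $S$ be a strongly connected component of the graph of heavy
edges that no heavy edge leaves. Each state of $S$ lies on a simple cycle of
heavy edges. Their probabilities are at least $1/k$, so they all equal $1/k$
by Lemma~\ref{lem_lift}. Thus each state of $S$ has $k$ edges, all heavy. It
follows that $S=Q$, that $\A$ is complete, and that $kT(\Pb)$ is the adjacency
matrix of $\A_2$. Every edge lies on a simple cycle and hence is covered,
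contrary to Lemma~\ref{lem_cover}.

The first claim of~(c) is clear. Suppose $\A_2$ has a closed walk and
$\beta\le1/k$. The uniform weighting gives every edge probability at least
$1/k$, so the adjacency matrix of $\A_2$ has spectral radius at most $1$. Let
$f_p$ be the fraction of time that the first coordinate of the walk spends at
$p$. For $f_p>0$, let $\Pb_p$ be the empirical distribution of the letters it
reads at $p$. The geometric mean of the weights on the walk is
$\exp(-\sum_pf_pH(\Pb_p))$, where $H$ is the entropy. This mean is at most
$\beta\le1/k$, while $H(\Pb_p)\le\ln k$. So all $k$ letters are read at every
visited state. Hence $\A$ is complete and the walk covers all edges, again
contrary to Lemma~\ref{lem_cover}.

Finally, $\alpha$ and $\beta$ are definable without parameters in the ordered
field of reals, so~(d) follows from the Tarski--Seidenberg theorem. \qed
\end{proof}

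For example, let $Q=\{1,2,3\}$, let $a$ swap $1$ and $2$, let $b$ swap $2$ and
$3$, and let there be no other edges. Then $ab$ is reset, but neither of the
simple cycles $aa$ and $bb$ is resetting. With $t=\Pb_2(a)$ we have
$\rho=\sqrt{\max\{t,1-t\}}$, so the range is $[1/\sqrt2,1]$.

\section{Realizing Synchronization Rate}

We now show that Theorem~\ref{th_bounds} lists all restrictions on the range.
We write powers of an algebraic number as maxima of polynomials, build
automata over large alphabets whose ranges are governed by these maxima, and
encode their letters by words over $k$ letters.

We begin with the encoding, which uses a synchronizing prefix as in
Gilbert's codes~\cite{Gil}. Fix $g\ge2$. A word over $\{0,\dots,k-1\}$ is
\emph{framed} if it equals $0^gv$, where $v$ begins and ends with $1$ and does
not contain $0^g$. For $g=\lceil\sqrt m\rceil$ there are $k^{m-O(\sqrt m)}$
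framed words of length $m$, since it suffices to put $1$ at both ends and in
every $g$-th position of $v$.

An \emph{encoding} $\varphi$ maps an alphabet bijectively onto a prefix code
of framed words. To obtain the automaton $\A^\varphi$, replace the edges
leaving each state $p$ by the prefix tree of their codewords, with root $p$
and with the leaf $\varphi(x)$ identified with $p.x$. A weighting of
$\A^\varphi$ induces a weighting of $\A$ by multiplication along the branches,
and every weighting of $\A$ arises in this way.

\begin{lemma}\label{lem_code}
If $\A$ is synchronizing, then so is $\A^\varphi$. Up to the choice of the
starting pair, the closed walks of $(\A^\varphi)_2$ are exactly the encodings
of the closed walks of $\A_2$, and they have the same weights. If all
codewords have length $m$, then the range of $\A^\varphi$ is
$[\alpha(\A)^{1/m},\beta(\A)^{1/m}]$.
\end{lemma}
\begin{proof}
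In a concatenation of codewords, $0^g$ occurs only at the beginnings of the
codewords. So no codeword is defined at a new state, while at an old state
$\varphi(x)$ acts as $x$. In particular, nonempty reset words are encoded by
reset words. On a closed walk of $(\A^\varphi)_2$ the first coordinate passes
through an old state and then reads a codeword, so the second coordinate is
old at the same moment. From there on the walk is an encoding. Conversely,
different trees share no new states, so the encoding of a walk is a walk. The
last claim follows from $\rho=\limsup_L(\mathrm{tr}\,T^L)^{1/L}$. \qed
\end{proof}

For a nonnegative vector $y$ indexed by letters, let $y(w)$ be the product of
its entries along a word $w$, and let $y(V)=\sum_{w\in V}y(w)$. A \emph{form}
of degree $d\ge1$ over an alphabet $\Delta$ is an expression
\[
h(t)=\sum_{u\in\Delta^d}b_u\,t(u),
\]
where $t$ ranges over the probability vectors on $\Delta$. The numbers $b_u$
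are its \emph{coefficients}, and $\max h$ is its largest value.

\begin{lemma}\label{lem_alg}
Let $\theta>0$ be algebraic of degree $r$, and let $0<\eta<1$. There is an
integer $D\ge2$ such that for all large $m$ some form $h$ of degree $2r$ over
$\{0,1\}$ has $\max h=\theta^m$, and all its coefficients belong to $D^{-m}\Z$
and lie within $\eta^m$ of $\theta^m$.
\end{lemma}
\begin{proof}
Let $f\in\Z[x]$ be the minimal polynomial of $\theta$. Choose
$v\in\mathbb{Q}[x]$ with $vf'\equiv1\pmod f$. As in Newton's method, the
polynomial $\nu=x-vf$ satisfies $\nu(\theta)=\theta$ and $\nu'(\theta)=0$. Let
$G_m$ be the remainder of $\nu^m$ modulo $f^2$. Multiplication by $\nu$ is a
fixed linear map of $\mathbb{Q}[x]/(f^2)$. Hence for some integer $E>1/\eta$
the coefficients of $G_m$ belong to $E^{-m}\Z$ and have absolute value at most
$E^m$. Put
\[
H_m=G_m-E^{2m}f^2 .
\]
Then $H_m(\theta)=\theta^m$ and $H_m'(\theta)=0$. Since $(f^2)''(\theta)>0$,
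there is a fixed neighborhood of $\theta$ on which $H_m$ is concave for all
large $m$.

Let $\xi=E^{-3m}$ and choose $a\in\xi\Z$ with $a\le\theta\le a+\xi$. For large
$m$, the polynomial $H_m(a+\xi z)=\sum_{j=0}^{2r}c_jz^j$ has maximum
$\theta^m$ on $[0,1]$. Here $c_j\in E^{-(6r+1)m}\Z$,
$c_0=\theta^m+O(E^{-m})$, and $c_j=O(E^{-m})$ for $j\ge1$. For
$u\in\{0,1\}^{2r}$ put $b_u=c_0+\sum_{j\ge1}c_ju_1\cdots u_j$. Then
$h(t)=\sum_jc_jt_1^j$, and $D=E^{6r+1}$ is as required. \qed
\end{proof}

For the upper end we need coefficients with few digits compared with the
exponent of $\theta$.

\begin{lemma}\label{lem_cheap}
Let $0<\theta<1$ be algebraic. There is an integer $D\ge2$ such that for every
integer $e\ge2$ there are constants $d$ and $C$ with the following property.
For all large $m$, some form $h$ of degree $d$ over four letters has positive
integer coefficients at most $CD^m$, and $\max h=D^a\theta^{em}$ for an
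integer $a$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem_alg} with $\eta=\theta/2$, and multiply the form by the
power of $D$ that brings its maximum $w$ into $[1,D)$. The resulting form
$h_1$ has coefficients $b_u\in D^{-m}\Z$ with $b_u=w+o(1)$. Choose
$y_0\in D^{-e}\Z$ with $1\le y_0\le w\le y_1$, where $y_1=y_0+D^{-e}$.

We define a form of degree $d=2r+e$ over $\{0,1\}^2$. Given a word, let $u$
consist of the first coordinates of its first $2r$ letters, and let
$v_1,\dots,v_e$ be the second coordinates of its last $e$ letters. Give this
word the coefficient
\[
y_{v_1}\cdots y_{v_{e-1}}\bigl(e\,b_u-(e-1)y_{v_e}\bigr).
\]
These numbers belong to $D^{-m-e^2}\Z$ and are bounded independently of $m$.
They are positive for large $m$, since the last factor is at least
$w-eD^{-e}-o(1)\ge1/2-o(1)$.

The value of the form is $ey^{e-1}x-(e-1)y^e$. Here $x\in(0,w]$ is the value
of $h_1$ at the first marginal of $t$, and $y\in[y_0,y_1]$ is the mean of
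$y_v$ under the second marginal. By the AM--GM inequality the value is at most
$x^e\le w^e$, and $x=y=w$ gives equality. It remains to multiply the form by
$D^{m+e^2}$. \qed
\end{proof}

Both constructions below contain a state $s$ with many loops. While the
machine stays at $s$, it can only generate independent letters with one fixed
distribution. The second coordinate of the pair tests these letters, and so
evaluates a form.

\begin{lemma}\label{lem_lower}
Let $h$ be a form of degree $d$ over $\Delta$ whose coefficients lie in
$(0,1)$ and have finite expansions in base $D\ge2$. Let $M\ge4d+9$ be an
integer and $Z=2M+4\max h$. Then some synchronizing automaton with
$(D+|\Delta|)M+5$ letters has range $[1/Z,1]$. For fixed $d,D,M$ it can be
constructed from the expansions in polynomial time.
\end{lemma}
\begin{proof}
Let $\Gamma$ consist of $DM$ \emph{coin} letters, $M$ disjoint copies
$\Delta_1,\dots,\Delta_M$ of $\Delta$, and four \emph{output} letters. For
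$c=0.c_1\dots c_l$ in base $D$, let $U(c)$ be the set of digit strings
$c_1\dots c_{j-1}a$ with $j\le l$ and $a<c_j$. This is a prefix code with
$c_j$ words of length $j$, as in the usual simulation of a biased coin by a
fair one~\cite{KY}. Consider the following finite prefix codes over $\Gamma$:
\begin{itemize}
\item every set of $D$ coin letters;
\item every $\Delta_i$;
\item the code $\{o\}\cup\{uv\mid u\in\Delta_i^d,\ v\in U(1-b_u)\}$, for every
output letter $o$, every $i$, and every choice of $D$ distinct coin letters to
serve as the digits.
\end{itemize}
Call a vector $y\ge0$ on $\Gamma$ \emph{feasible} if $y(V)\le1$ for each of
these codes $V$.

We claim that the maximum of $y(\Gamma)$ over the feasible vectors is $Z$. To
attain $Z$, put $1/D$ on each coin letter, a maximizer of $h$ on each
$\Delta_i$, and $\max h$ on each output letter. Conversely, let $y$ be
feasible. Take as digits the $D$ coin letters with the largest entries, and
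write the smallest of these entries as $(1-\sigma)/D$, where $0\le\sigma\le1$.
The coin letters contribute at most $M-(M-1)\sigma$ to $y(\Gamma)$, and
\[
y(U(c))\ge\sum_jc_jD^{-j}(1-j\sigma)\ge c-2\sigma .
\]
Choose $i$ with the largest $y(\Delta_i)$, and write $y=(1-\tau)t$ on
$\Delta_i$, where $t$ is a probability vector and $0\le\tau\le1$. The copies
of $\Delta$ contribute at most $M-M\tau$. For each output letter,
\[
y(o)\le1-(1-\tau)^d\bigl(1-h(t)-2\sigma\bigr)\le\max h+2\sigma+d\tau .
\]
Altogether $y(\Gamma)\le Z-(M-9)\sigma-(M-4d)\tau\le Z$, as claimed.

Let $K$ be the set of all factors of words from the languages $V^*$, where $V$
runs over our codes. For a probability vector $t$ on $\Gamma$ put
$\gamma(t)=\limsup_Lt(K\cap\Gamma^L)^{1/L}$. Since the codes are finite prefix
codes, $y(K)$ is finite if and only if $\sum_jy(V)^j$ is finite for each $V$.
Apply this to $y=zt/\lambda$ with $0<z<1$ and $\lambda>0$. We find that
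$\gamma(t)\le\lambda$ if and only if $t/\lambda$ is feasible. Hence
$\min_t\gamma(t)=1/Z$.

Take a partial deterministic acceptor $\mathscr{C}$, with all states reachable
from its initial state $c$, such that $c.w$ is defined exactly when $w\in K$.
Add a state $s$ with a loop for each letter of $\Gamma$. Add a letter $\#$
that sends $s$ to $c$ and every state of $\mathscr{C}$ to $s$. The result is
strongly connected. Since $1/Z<1$, some word $w\in\Gamma^*$ is outside $K$,
and $\#w$ is reset.

Let $\Pb$ be any weighting, and let $t$ be $\Pb_s$ conditioned on $\Gamma$
(arbitrary if $\Pb_s(\#)=1$). Start from the pair $(s,c)$. Exactly one
coordinate is at $s$ at any time, so the coordinates never merge. The pair is
lost only if the first coordinate generates a word outside $K$ during a single
stay at $s$. The letters of $\Gamma$ generated at $s$ may be taken one by one
from a sequence of independent letters with distribution $t$. As $K$ is closed
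under factors, the pair survives $L$ steps whenever the first $L$ letters of
this sequence form a word of $K$. Thus $\rho(\Pb)\ge\gamma(t)\ge1/Z$.

Now put $\Pb_s=t$ for a minimizer $t$ of $\gamma$, and $\Pb_q(\#)=1$ for all
states $q$ of $\mathscr{C}$. On a closed walk of positive weight, the first
coordinate stays at $s$ and the label belongs to $K$. So
$\rho(\Pb)\le\gamma(t)$, and $\alpha=1/Z$. By Theorem~\ref{th_bounds},
$\beta=1$.

For fixed $d,D,M$ the number of codes is constant, so by the product
construction it suffices to recognize the factors of each $V^*$ with
polynomially many states. In a word of $V^*$, any two adjacent letters
determine whether a boundary of codewords lies between them. An acceptor can
therefore store its input while this is a factor of a single codeword, and
follow the prefix tree of $V$ after the first boundary. \qed
\end{proof}

The upper end requires one more idea. A machine in the testing part of the
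automaton knows which letters pass the test, and can generate them at no cost.
To approach $1/k$, we arrange that most of the time neither coordinate alone
determines the only letter that keeps the pair alive. The coefficients of the
form are produced by permutations of a fixed set of letters. These are equally
likely under any distribution, as in von Neumann's trick~\cite{vN}.

\begin{lemma}\label{lem_upper}
Let $h$ be a form of degree $d$ over $\Delta$ with positive integer
coefficients at most $(N-d-1)!$, where $N\ge d+2$. Let $J,R\ge1$ be integers,
let $I=J\binom{2J-1}{J}$, and let $X$ be a set of $2J-1$ new letters. There is
a synchronizing automaton, over $X$ and $|\Delta|+N-d+I+1$ other letters, with
a pair of states $(s,c)$ such that:
\begin{enumerate}
\item[(i)] every closed walk of the pair automaton passes through $(s,c)$;
\item[(ii)] every first-return walk to $(s,c)$ has $2IR$ letters from $X$ and
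$2(N+I+1)$ other letters, exactly two of which equal a special letter $\$$;
\item[(iii)] as the weighting varies, the total weight of these walks has
minimum $0$ and maximum $d^dN^{-N}J^{-2IR}\max h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi$ be a set of $N-d-1$ new letters. For each $u\in\Delta^d$ choose
$b_u$ different orderings $v$ of $\Pi$, and let $W$ be the set of all
resulting words $uv$. Take the prefix tree of $W$, with root $c$, and a state
$s$ with a loop for each letter of $\Delta\cup\Pi$.

List as $(A_i,B_i)$, $1\le i\le I$, all ordered pairs of $J$-subsets of $X$
that have exactly one common letter, and call this letter $x_i$. Each pair
$(S,x)$ with $|S|=J$ and $x\in S$ occurs exactly once as $(A_i,x_i)$ and
exactly once as $(B_i,x_i)$. The \emph{first track} has states $a_0,\dots,a_I$
and states $[S,j]$ for all $J$-subsets $S$ and $1\le j\le R$. Its edges are as
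follows:
\begin{itemize}
\item a new letter $z_i$ sends $a_{i-1}$ to $[A_i,1]$;
\item each $x\in S$ sends $[S,j]$ to $[S,j+1]$ for $j<R$;
\item $x_i$ sends $[A_i,R]$ to $a_i$.
\end{itemize}
The \emph{second track} has states $a_i'$ and $[S,j]'$. It is defined in the
same way and with the same letters, but with $B_i$ in place of $A_i$. Finally,
a letter $\#$ sends $s$ to $a_0$ and every leaf of the tree to $a_0'$, and
$\$$ sends $a_I$ to $c$ and $a_I'$ to $s$. The automaton is strongly
connected, and $x^N$ is reset for $x\in\Delta$.

Put $y=z_1x_1^R\cdots z_Ix_I^R\$$. Only $x_i$ is defined at both $[A_i,j]$ and
$[B_i,j]'$. So a walk from $(s,c)$ has to follow a word $w\#y$ with $w\in W$,
which leads to $(c,s)$. It then has to follow a word $w'\#y$ with $w'\in W$,
which leads back to $(s,c)$. This proves~(ii).

If the letters $\#,\$,z_1,\dots,z_I$ are deleted, the only remaining cycles
are the loops at $s$. So every closed walk of the pair automaton uses one of
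these letters. The image of each of them consists of two states, and these
states occur in both orders as a pair on the walks just described. This
proves~(i).

The total weight of the first-return walks is
\[
\Pb_s(W\#)\cdot\Pb_{a_0}(y)\cdot\Pb_c(W\#)\cdot\Pb_{a_0'}(y),
\]
and the four factors depend on disjoint sets of states. The third factor is
$1$. The second is $\prod_{S,j}\prod_{x\in S}\Pb_{[S,j]}(x)$, whose maximum is
$J^{-IR}$, and the same holds for the fourth. Write $\Pb_s=\tau t$ on
$\Delta$, where $t$ is a probability vector. The first factor equals
$h(t)\,\tau^d\prod_{x\in\Pi\cup\{\#\}}\Pb_s(x)$. Its minimum is $0$, and by
the AM--GM inequality its maximum is $d^dN^{-N}\max h$. \qed
\end{proof}

Note that if all closed walks pass through one pair, and the first-return
walks to this pair all have length $L$ and total weight $\omega$, then
$\rho=\omega^{1/L}$. We can now prove the main result.

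\begin{theorem}\label{th_main}
Let $k\ge2$. The ranges of the (possibly partial) synchronizing automata with
$k$ letters are exactly
\[
\{0\},\qquad[0,1],\qquad[0,\theta],\qquad[\theta,1],
\]
where $\theta$ is algebraic and $1/k<\theta<1$. Each of them is the range of
an automaton with $k$ letters that carries an $\epsilon$-machine.
\end{theorem}
\begin{proof}
By Theorem~\ref{th_bounds} there are no other ranges. All automata below have
a branching state, so the last claim follows from Lemma~\ref{lem_twins}. One
state with $k$ loops gives $\{0\}$. For $[0,1]$, let one letter swap two
states, and let the other letters be loops at the first state. Now fix an
algebraic $\theta\in(1/k,1)$.

\medskip\noindent\emph{The interval $[\theta,1]$.}
Apply Lemma~\ref{lem_alg} to $1/\theta$ with $\eta=1/2$ and a large $m$.
Choose an integer $M$ with $1\le\theta^{-m}-2M\le3$, and replace each
coefficient $b_u$ by $(b_u-2M)/4$. The new coefficients lie in $(0,1)$ and
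have finite expansions in base $2D$. Lemma~\ref{lem_lower} gives an automaton
with range $[\theta^m,1]$ and $O(\theta^{-m})$ letters. Since $1/\theta<k$,
for large $m$ these letters can be encoded by framed words of length $m$. By
Lemma~\ref{lem_code}, the encoded automaton has range $[\theta,1]$.

\medskip\noindent\emph{The interval $[0,\theta]$.}
We first fix the constants. Take $D$ from Lemma~\ref{lem_cheap}. Since
$1/\theta<k$, there are a length $\ell$ and a power $J$ of $D$ such that
$J>\theta^{-\ell}$ and there exist $2J$ framed words of length $\ell$. Let
$I=J\binom{2J-1}{J}$ and $\kappa=\ell\ln(1/\theta)/\ln J<1$. Choose an even
$e$ with
\[
\theta^{-e}\ge D^3\qquad\text{and}\qquad(1-\kappa)e\ge84D^2 .
\]
From now on $m$ is large. Lemma~\ref{lem_cheap} gives a form $h$ of fixed
degree $d$ with $\max h=D^a\theta^{em}$. Since
$1\le\max h\le CD^m\le D^{2m}$, we have $D^{3m}\le D^a\le D^{2m}\theta^{-em}$.

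Let $R$ be the largest integer with $J^{2IR}\le D^{a-2m}$. Then $R\ge1$, and
$J^{2IR}=D^{a-b}$ for an integer $b$ with $2m\le b\le3m$. Also
$J^{2IR}\le\theta^{-em}$, that is,
\begin{equation}\label{eq_tracks}
2IR\ell\le\kappa em .
\end{equation}
Let $N=dD^j$, where $j$ is the least integer with $jdD^j\ge3m$. Then
$jN\le6Dm$, and $j\to\infty$ as $m\to\infty$. Hence
\begin{equation}\label{eq_tree}
N=o(m)\qquad\text{and}\qquad N\log_2N\le2jN\log_2D\le12D^2m .
\end{equation}
The number $F=N^Nd^{-d}D^{-b}=d^{N-d}D^{jN-b}$ is an integer. The coefficients
of $Fh$ are at most $CN^ND^{-m}$. This is less than $(N-d-1)!$, because
$N^N/(N-d-1)!=2^{O(N)}=2^{o(m)}$. So Lemma~\ref{lem_upper} applies to $Fh$,
and the largest total weight of the first-return walks is
\[
d^dN^{-N}\cdot D^{b-a}\cdot F\cdot D^a\theta^{em}=\theta^{em}.
\]

Encode the letters of $X$ by $2J-1$ of the framed words of length $\ell$.
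Encode each other letter by the remaining framed word followed by a binary
index of fixed length, with $0$ written as $01$ and $1$ as $11$. There are
$N+O(1)$ such letters, so their codewords have length at most $3\log_2N$. All
encoded first-return walks have the same even length. By~(\ref{eq_tracks})
and~(\ref{eq_tree}), this length is at most
\[
2IR\ell+7N\log_2N\le\kappa em+84D^2m\le em .
\]
Append ones to the codeword of $\$$ to make it exactly $em$. By
Lemma~\ref{lem_code}, $\rho^{em}$ now has minimum $0$ and maximum
$\theta^{em}$. \qed
\end{proof}

For rational probabilities, $src$ is the spectral radius of a nonnegative
rational matrix, so none of its algebraic conjugates exceeds it in absolute
value. The same kind of condition governs the entropies of shifts of finite
type~\cite{Lind}. Theorem~\ref{th_main} shows that the ends of the range obey
no such condition. For instance, $(\sqrt5-1)/2$ is the lower end for one
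binary automaton and the upper end for another.

\section{Optimizing Synchronization Rate}

Recall that $\ER$ is the class of problems reducible in polynomial time to the
existential theory of the reals. We use the following $\ER$-complete
problem~\cite{AAM}: decide whether a system of equations of the types $x=1$,
$x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. By
Lemma~\ref{lem_twins}, the hardness results of this section also hold for
automata that carry an $\epsilon$-machine.

\begin{theorem}\label{th_er}
Given a synchronizing automaton $\A$ over an arbitrary alphabet and a rational
$\lambda$, it is $\ER$-complete to decide whether $\alpha(\A)\le\lambda$, and
also whether $\beta(\A)\ge\lambda$. Hardness holds already for $\lambda=1/52$
and $\lambda=1/2$, respectively.
\end{theorem}
\begin{proof}
We have $\beta\ge\lambda$ if and only if some $T(\Pb)$ has a real eigenvalue
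at least $\lambda$. We have $\alpha\le\lambda$ if and only if there are a
weighting $\Pb$, an ordered partition of the pairs that makes $T(\Pb)$ block
triangular, and for each diagonal block $B$ a positive vector $v$ with
$Bv\le\lambda v$. The partition can be described by one real variable per
pair. Thus both problems belong to $\ER$.

For hardness, take a system as above in variables $x_1,\dots,x_m$. Let
$\Delta=\{1,\dots,2m\}$, substitute $x_i=(1+3mt_i)/2$, and add the equations
$m(t_i+t_{m+i})=1$. The original system is solvable in $[1/2,2]$ if and only
if the new one is satisfied by a probability vector $t$. Clear the
denominators, add up the squares of the differences of the two sides, and
homogenize using $\sum_it_i=1$. We get a form $f\ge0$ of degree $4$ such that
$\min f=0$ exactly when the system is solvable. Its coefficients $c_u$ are
integers, bounded in absolute value by a number $C\ge1$ that is polynomial in
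the size of the system.

For the lower end, choose the least $j$ with $2^j\ge4C$ and put
$b_u=1/2-2^{-j}c_u$. Lemma~\ref{lem_lower} with $D=2$ and $M=25$ gives
$1/\alpha=52-2^{2-j}\min f$. So $\alpha\le1/52$ if and only if $\min f=0$.

For the upper end, let $N$ be a power of two and $B=N^N4^{-N-7}$. Once $N$
exceeds an absolute constant, $B$ is an integer and $2B\le(N-5)!$ by
Stirling's formula. Take the least such $N$ with $B>C$. By minimality, $N^N$
is polynomial in $C$. Apply Lemma~\ref{lem_upper} with $b_u=B-c_u$ and
$J=R=1$. The automaton is constructed in polynomial time, its first-return
walks have length $2N+6$, and
\[
\beta^{2N+6}=4^4N^{-N}(B-\min f)=2^{-(2N+6)}-4^4N^{-N}\min f .
\]
So $\beta\ge1/2$ if and only if $\min f=0$. \qed
\end{proof}

Over two letters, even the type of the range is hard to find, and the lower
end is hard to approximate.

\begin{theorem}\label{th_np}
For binary synchronizing automata, deciding $\alpha=0$ and deciding $\beta=1$
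are NP-complete. Moreover, for every fixed $\eta>0$ it is NP-hard to
distinguish such automata with $\alpha=0$ from those with
$\alpha\ge1-2^{-n^{1-\eta}}$, where $n$ is the number of states.
\end{theorem}
\begin{proof}
By Theorem~\ref{th_bounds}, a simple cycle is a certificate for either
problem. It can be checked in polynomial time, since by the proof of
Lemma~\ref{lem_lift} a cycle with label $u$ is resetting if and only if $u^n$
is reset. We give the reductions over large alphabets. A binary encoding of
logarithmic length then increases the size polynomially. By
Lemma~\ref{lem_code}, it preserves the answers and does not decrease $\alpha$.

\medskip\noindent\emph{The lower end.}
Take a 3-CNF formula in $m$ variables with three distinct variables in each
clause. Let $K_1,\dots,K_H$ be the list of its clauses repeated $R$ times. The
letters are the literals and $\#$. A \emph{round} is a word that contains one
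literal of each variable, in order, and we view it as an assignment.

The automaton has two parts. The first has states $s_0,\dots,s_{m-1}$, and
both literals of the $i$-th variable send $s_{i-1}$ to $s_{i\bmod m}$. The
second has states $c_1,\dots,c_H$ and intermediate states. From $c_j$ it reads
a round, remembering $j$, the position in the round, and whether $K_j$ is
already satisfied. At the end of the round it moves to $c_{j+1}$ if $K_j$ is
satisfied, and to $c_1$ otherwise. As an exception, during the round from
$c_H$ the literals of $K_H$ are undefined. We keep only the states reachable
from $c_1$. The letter $\#$ sends $s_0$ to $c_1$ and each $c_j$ to $s_0$. The
automaton is strongly connected, and $\#$ followed by rounds satisfying
$K_1,\dots,K_H$ in turn is a reset word.

If a round $u$ satisfies the formula, then $u$ labels a simple cycle at $s_0$
and $u^H$ is reset. Hence $\alpha=0$.

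Suppose the formula is unsatisfiable, and take any weighting. In a round
generated from $s_0$ the literals are independent. The assignment made of the
more likely literals violates some clause, so the round violates this clause
with probability at least $1/8$. Start from the pair $(s_0,c_1)$. Its
coordinates are always in different parts and at the same position in a round.
The pair is lost only if, after its last visit to $(s_0,c_1)$, the first
coordinate generates successive rounds satisfying $K_1,\dots,K_H$. After each
visit this has probability at most $(7/8)^R$. So the pair survives $L$ steps
with probability at least $(1-(7/8)^R)^L$, and $\alpha\ge1-(7/8)^R$. After the
encoding, $n$ is at most $R$ times a polynomial in the size of the formula.
Hence a polynomially large $R$ gives $(7/8)^R\le2^{-n^{1-\eta}}$.

\medskip\noindent\emph{The upper end.}
We reduce from the existence of a Hamiltonian path from $1$ to $m$ in a
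loopless digraph on $\{1,\dots,m\}$, where $m\ge2$. We may assume that every
vertex lies on a walk from $1$ to $m$. Label each arc by its head. Add states
$c_1,\dots,c_m$, and let each of the letters $1,\dots,m$ send $c_i$ to
$c_{i+1}$ for $i<m$. Let $\#$ send $m$ to $c_1$ and $c_m$ to $1$. Then
$Q.\#=\{1,c_1\}$, and $\#1$ is reset.

Every simple cycle inside the digraph is resetting. Any other simple cycle has
a label $u\#u'\#$, where $u$ labels a simple path from $1$ to $m$. If it is
not resetting, then $u\#$ is defined at $c_1$, so $|u|=m-1$ and the path is
Hamiltonian. Conversely, if $u$ labels a Hamiltonian path, then $u\#u\#$
labels a simple cycle and fixes both $1$ and $c_1$. It remains to apply
Theorem~\ref{th_bounds}(b). \qed
\end{proof}

\section{Realizing Prediction Rate}

Now let $\A$ be non-synchronizing. A pair $(p,q)$ is \emph{deadlock} if
$|\{p,q\}.w|\ne1$ for all words $w$. The same letters are defined at both
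states of such a pair. Let $\mathscr{M}$ be the set of strongly connected
components of $\A_2$ that consist of deadlock pairs and that no edge leaves.
A positive weighting makes each $M\in\mathscr{M}$ an irreducible Markov chain,
with stationary distribution $\mu_M$. Put
\[
E(\Pb)=\min_{M\in\mathscr{M}}\ \sum_{(p,q)\in M}\mu_M(p,q)
\sum_x\Pb_p(x)\ln\frac{\Pb_p(x)}{\Pb_q(x)} ,
\]
where $x$ runs over the letters defined at $p$.
By~\cite[Theorem~3]{Ber}, every $\epsilon$-machine on $\A$ has
$0<E(\Pb)<\infty$ and $prc=\exp(-E(\Pb))$. The automaton imposes no further
restriction.

\begin{theorem}\label{th_prc}
If a non-synchronizing automaton carries an $\epsilon$-machine, then the
prediction rate constants of the $\epsilon$-machines on it form the whole
interval $(0,1)$.
\end{theorem}
\begin{proof}
There is a branching state $r$. Otherwise the automaton would be a cycle whose
states generate different words, and the label of this cycle would be reset.
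Let $\Pb^0$ be uniform at $r$, and at every other state let it put probability
$1$ on the first edge of a shortest path to $r$.

We claim that $E(\Pb)\to\infty$ as positive weightings $\Pb$ tend to $\Pb^0$.
Otherwise there is a sequence along which $E$ is bounded, the minimum is
attained on the same $M$, and $\mu_M$ converges to some $\mu$. This $\mu$ is
stationary for $\Pb^0$. Under $\Pb^0$ the first coordinate reaches $r$ from
everywhere, so $\mu(r,q)>0$ for some $q\ne r$. Since $\Pb^0_q$ is concentrated
on one letter and $\Pb^0_r$ is not, the inner sum for $(r,q)$ tends to
infinity. All inner sums are relative entropies and hence nonnegative, so we
have a contradiction.

The function $E$ is continuous on the positive weightings and vanishes at the
uniform weighting $\mathbf{U}$. Given $z>0$, choose a positive $\Pb$ near
$\Pb^0$ with $E(\Pb)>z$ and with pairwise different distributions at the
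branching states. Every point of the segment from $\mathbf{U}$ to $\Pb$,
except possibly $\mathbf{U}$, also has pairwise different distributions at the
branching states. So it is an $\epsilon$-machine by Lemma~\ref{lem_twins}. At
one of these points $E=z$. \qed
\end{proof}

\section{Conclusions}

By a choice of probabilities, the synchronization rate constant on a fixed
automaton can always be brought arbitrarily close to $0$ or arbitrarily close
to $1$, and the simple cycles decide which of these is possible. Apart from
$0$ and $1$, the other end of the range can be any algebraic number strictly
between $1/k$ and $1$, and nothing else. The rate of one machine is easy to
approximate~\cite{Ber}, but the best rate of an automaton is hard to
approximate, as is its reset threshold~\cite{GS}.

Our constructions use undefined transitions, and we do not know whether every
range also occurs for complete automata. We also leave open whether the
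problems of Theorem~\ref{th_er} remain $\ER$-hard over a fixed alphabet.

\end{document}
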